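# An iterative algorithm that attains the complete-data rate from positive and unlabeled examples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Self-training refits a classifier to its own predictions, in the hope that unlabeled instances can do the work of labeled ones. We prove that they can when the Bayes boundary lies in a valley of the marginal density. The density is assumed to fall toward the boundary like a power of the distance, with an exponent in $[\theta,\Theta]$ that may vary from place to place. No model is imposed along the boundary or on the label noise. From a warm start, a one-pass polynomial-time algorithm with $d$ parameters disagrees with the Bayes rule on $O(d\log n)$ of $n$ instances in expectation, without seeing any label. This is the minimax order even for a learner that receives the noise-free label after every prediction. For shallow valleys with $\Theta\asymp\theta$, the algorithm attains the optimal label-free order $\theta^{-2}d\log n$. For identifiable linear problems with small Bayes error, $O(\log n)$ positive instances supply the warm start, and the class prior need not be known.

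*Key words and phrases:* Large margins, low-density separation, minimax rate, PU learning, self-training.

## 1 Introduction

In learning from positive and unlabeled (PU) examples, a few instances of one class are observed together with many instances of unknown class. A common strategy is to fit a rough classifier, use it to label the unlabeled instances, and refit. The basic question is whether such an iteration can be as accurate as a classifier trained on all the labels. In general it cannot. Even without noise, error $\epsilon$ for a class of VC dimension $d$ takes about $d/\epsilon$ positives (Liu et al., 2002; Mansouri and Ben-David, 2025). Some link between the marginal distribution and the boundary is needed, and the usual one is low-density separation (Chapelle and Zien, 2005).

Our starting point is Liu, Zheng, Shen, and Wang (2022), who build on Wang, Shen, and Pan (2009). They iterate a weighted $\psi$-learning fit and argue that it recovers the complete-data rate. In their theoretical example, the density vanishes like $|x_1|^{\theta_1}$ at the boundary and the class probability leaves $1/2$ like $|x_1|^{\theta_2}$. They state the rate $n^{-1}\log n$ when $1+\theta_1>(3+\sqrt{17})\theta_2/2$. Two obstacles remain. First, their analysis concerns exact minimizers of a nonconvex cost. Second, their probability bound is informative only when the number of positives is at least of the order of the reciprocal of the target $\psi$-regret, so it does not establish a saving in labels.

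Other guarantees for self-training mostly rest on mixture models. Oymak and Gulcu (2020) study Gaussian mixtures. Frei et al. (2022) treat mixtures of two rotationally symmetric distributions, where a warm start and $\tilde O(d/\epsilon^2)$ unlabeled instances give regret $\epsilon$. Wei et al. (2021) allow general classes under an expansion condition, but analyze global minimizers of a nonconvex objective. Castelli and Cover (1995) and Rigollet (2007) obtain errors exponentially small in the number of labels, for identifiable mixtures and within high-density clusters, respectively. For finding a low-density hyperplane, Ben-David et al. (2009) prove consistency and show that no uniform rate exists over continuous densities, and Hofmeyr (2021) studies the convergence of a stochastic gradient method. Cao and Vempala (2023) give a polynomial-time method, requiring no warm start, for affine images of symmetric log-concave product measures with a slab removed. To our knowledge, no efficient self-training method has been shown to attain the noise-free supervised rate over a nonparametric class of marginals.

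We propose such a method. It is a large-margin iteration in which every instance has its own margin width, determined by a matrix learned along with the classifier. The margin contracts where the data indicate a valley and expands where they do not. The matrix update and its potential function are related to the second-order perceptron (Cesa-Bianchi, Conconi, and Gentile, 2005), the online Newton step (Hazan, Agarwal, and Kale, 2007), and confidence-weighted learning (Dredze, Crammer, and Pereira, 2008), all of which use feedback. Differentiating in a smoothing width as well as in location is an idea used by Lee and Valiant (2016) for star-convex optimization. The new ingredient is an identity that turns the expected change of the potential into an integral of the logarithmic slope of the density.

The resulting regret is $O(d\log n/n)$, whatever the label noise. Lower bounds show that the cumulative error has the optimal order in $d$ and $n$, and also in the valley exponent when $\Theta\asymp\theta$. In the example of Liu et al. (2022), the restriction on $(\theta_1,\theta_2)$ disappears, the rate becomes faster than $1/n$, and the number of positives may grow arbitrarily slowly.

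Section 2 defines valleys and presents the method. Section 3 constructs an initial classifier from PU data. Section 4 contains the upper and lower bounds and the example. Section 5 discusses limitations, and the proofs are in the appendix.

## 2 Methodology

### 2.1 Low-Density Valleys

Let $Y\in\{-1,1\}$, and let $\operatorname{sign}(f^*)$ be the Bayes rule. For a decision function $f$, write $GE(f)=P(Y\ne\operatorname{sign}f(X))$ and
$$e(f)=GE(f)-GE(f^*),\qquad D(f)=P(\operatorname{sign}f(X)\ne\operatorname{sign}f^*(X)).$$
The Bayesian regret satisfies $e(f)\le D(f)$, so we bound $D$. The letters $c$ and $C$ denote positive absolute constants.

Fix $\rho>0$, $0<\theta\le1$, and $\theta\le\Theta\le\infty$. A *ray* consists of a curve $x(t)$, $0<t\le2\rho$, and a probability density $q$ on $(0,2\rho]$. We require that $f^*(x(t))\equiv t$ or $f^*(x(t))\equiv-t$, and that
$$q(t)/t^{\theta}\ \text{ is nondecreasing},\qquad q(t)/t^{\Theta}\ \text{ is nonincreasing}.\tag{2.1}$$
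The second condition is dropped if $\Theta=\infty$. The distribution of the ray is the law of $x(T)$ for $T\sim q$.

**Definition.** The marginal $P_X$ has a *valley with core $\delta$* if, on $\{\delta<|f^*|\le2\rho\}$, it coincides with a finite measure $Q$ that is a mixture of ray distributions. The valley is *exact* if $P_X=Q$ on $\{|f^*|\le2\rho\}$.

For a hyperplane, write $x=(t,x')$, where $t$ is the signed distance to the boundary. The valley is exact if, near the boundary, the conditional density is locally Lipschitz in $t\neq0$ and satisfies
$$\theta\le t\,\partial_t\log p(t\mid x')\le\Theta .$$
The law of $x'$ is arbitrary and may be discrete or degenerate. The height and exponent of the density may depend on $x'$ in any measurable way, and may differ on the two sides. A positive core leaves $P_X$ unrestricted on $\{|f^*|\le\delta\}$.

Because each $q$ is nondecreasing, an exact valley satisfies
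$$P(|f^*(X)|\le s)\le s/(2\rho),\qquad s>0.\tag{2.2}$$

### 2.2 Proposed Method

Given an initial decision function $f_0$ and a feature map $\phi$ with values in $\mathbb R^d$, consider
$$f_w=f_0+w^T\phi,\qquad w\in W,$$
where $W$ is a closed convex subset of the unit ball containing $0$. In linear classification, $\phi(x)=\alpha x$ and $W$ is the unit ball, so $\alpha$ is the search radius around the initial coefficient vector.

The tuning parameters are $A\ge4$ and $0<\delta\le\rho/2$. Set $\beta=\theta/(300A)$ and
$$K(u)=(1-u^2)_+^2,\qquad L(u)=(A-u^2)K(u),\qquad h(u)=-(uK(u))'-\tfrac\theta2K(u).$$
Since $L$ is even, $L(f/\sigma)=L(\hat yf/\sigma)$ for the pseudo-label $\hat y=\operatorname{sign}f$. Thus $L$ is a bounded large-margin loss on pseudo-labeled data, with margin width $\sigma$. Write $\|v\|_H^2=v^THv$.

**Algorithm 1**

*Step 1 (Initialization):* Set $w=0$, $H=I_d$, and $\hat f^{(0)}=f_0$.

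*Step 2 (Iteration):* For $k=1,\dots,n$, take the unlabeled instance $X_k$ and compute
$$z=\phi(X_k),\quad s=\|z\|_{H^{-1}},\quad \sigma=\min\{\max(s,\delta),\rho\},\quad u=f_w(X_k)/\sigma .$$

(a) If $s>\rho$, set $\tilde H=H+zz^T/s^2$ and $\tilde w=w$.

(b) If $s\le\rho$, let $\bar h=h(u)$ when $s\ge\delta$, and $\bar h=\min\{h(u),0\}$ when $s<\delta$. Set
$$\tilde H=H+\beta\bar h\,\frac{zz^T}{\sigma^2},\qquad \tilde w=w-\frac\beta2L'(u)\,\frac{\tilde H^{-1}z}{\sigma}.\tag{2.3}$$

(c) Replace $w$ by the projection of $\tilde w$ onto $W$ in the norm $\|\cdot\|_{\tilde H}$. Replace $H$ by $\tilde H$ with all eigenvalues below $1$ raised to $1$. Set $\hat f^{(k)}=f_w$.

*Step 3 (Termination):* Return $\hat f$, chosen uniformly from $\hat f^{(0)},\dots,\hat f^{(n-1)}$.

The essential update is (2.3), and the other operations are safeguards. The step in $w$ pushes the boundary away from the instance. The function $h$ is negative near the center of the margin and positive near its edges. Instances near the edges therefore narrow the margin, while instances near the center widen it. On a flat density widening prevails, which lets the algorithm recover when it is confident about a wrong boundary.

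Each iteration costs $O(d^3)$ arithmetic operations and one convex projection. For a ball, the projection is a one-dimensional root search.

## 3 Initialization Without Negative Instances

Algorithm 1 accepts an initial classifier from any source. Here we construct one from PU data in the linear case, where $\|X\|\le1$, $f^*(x)=b^{*T}x$, $\|b^*\|=1$, and $\rho\le1$.

The prior $\pi=P(Y=1)$ is unknown. Fix $0<\epsilon_0\le\min(\pi,1-\pi)$, and put $\epsilon_1=\epsilon_0^2/14$ and $\gamma=\rho\epsilon_1$. We use the convex PU risk of du Plessis, Niu, and Sugiyama (2015), which is based on the loss $\lambda(z)=\max\{-z,(1-z)/2,0\}$.

**Algorithm 2**

*Step 1 (Splitting):* Take $n_l$ independent positive instances and $n_l$ independent unlabeled instances, with $n_l$ even. Split each sample in half.

*Step 2 (Fitting):* For each multiple $p$ of $\gamma\epsilon_1$ in $[0,1]$, minimize
$$\hat R_p(b)=\hat E_u\,\lambda(-b^TX/\gamma)-p\,\hat E_l\,(b^TX/\gamma)$$
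over $\|b\|\le1$. Here $\hat E_u$ and $\hat E_l$ average over the first halves of the unlabeled and positive samples.

*Step 3 (Tuning):* Return the candidate $\hat b$ that minimizes, on the second halves, the empirical version of
$$P(\operatorname{sign}(b^TX)=1)+P(\operatorname{sign}(b^TX)=-1\mid Y=1).\tag{3.1}$$

Criterion (3.1) is that of Liu et al. (2022) with equal weights, which do not depend on $\pi$.

**Proposition 1.** *Suppose that (2.2) holds and $GE(f^*)\le\rho\epsilon_1^2$. With probability at least $1-2\exp(-c\rho^2\epsilon_0^8n_l)$, we have $\hat b\ne0$ and $D(\hat b^Tx)\le\epsilon_0$.*

## 4 Statistical Learning Theory

### 4.1 Theory

We treat $f_0$ as fixed and make three assumptions.

**Assumption A1:** (Distribution) $X_1,\dots,X_n$ are independent draws from $P_X$, and $E\|\phi(X)\|^2<\infty$.

**Assumption A2:** (Valley) $P_X$ has a valley with core $\delta$.

**Assumption A3:** (Warm start) $f^*=f_{w^*}$ for some $w^*\in W$. On every ray, $t\mapsto\phi(x(t))$ is Lipschitz with constant $\varepsilon=\theta/(6000\sqrt A)$.

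*Remark.* The algorithm does not know the rays. For $\phi(x)=\alpha x$ and rays of unit speed, A3 says that the initial coefficient vector is within $\alpha\le\varepsilon$ of the true one.

Define
$$\Lambda_n=\log\Big(2+\frac{nE\|\phi(X)\|^2}{d\delta^2}\Big),\qquad 
\xi=\frac1{\delta^2}\sup_{w\in W}E\big[(f_w-f^*)^2\,\mathbf 1\{|f_w-f^*|>\rho/2\}\big].$$
The term $\xi$ measures how far candidate boundaries can leave the valley.

**Theorem 1.** *Under A1–A3 with $\Theta<\infty$ and $A\ge4\Theta/\theta$,*
$$\sum_{k=0}^{n-1}E\,D(\hat f^{(k)})\le\frac{C\sqrt A}{\theta^2}\Big\{A\,d\,\Lambda_n+n\theta\,P\big(|f^*(X)|\le2\sqrt A\,\delta\big)+n\xi\Big\}.$$

The left side equals $nE\,D(\hat f)$. It is also the expected number of pseudo-labels in the whole run that differ from the Bayes rule.

**Corollary 1.** *In addition, suppose that the valley is exact, that $|f_w-f^*|\le\rho/2$ almost surely for all $w\in W$, and that $E\|\phi(X)\|^2\le d\rho^2$. With $\delta=\rho/(2n)$ and $A=4\Theta/\theta$,*
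$$\sum_{k=0}^{n-1}E\,D(\hat f^{(k)})\le C\Big(\frac\Theta\theta\Big)^{3/2}\,\frac{d\log(2n)}{\theta^2}.\tag{4.1}$$
*In particular, $E\,e(\hat f)=O(d\log n/n)$.*

The bound involves no condition number, no lower bound on the density, and no noise exponent. Its proof uses only the conditional law of $X_k$ given the past. Hence (4.1) persists if an adversary chooses that law at each round, subject to the same conditions, with $D$ evaluated under the current law. Logarithmic mistake bounds against smoothed adversaries are known when a clean label is revealed at every round (Block and Simchowitz, 2022).

Boundedness is not essential. If $\phi(x)=\alpha x$ and $X$ has sub-Gaussian norm at most one, then $\xi\le C(\alpha/\delta)^2\exp(-c\rho^2/\alpha^2)$. For rays of unit speed, the radius $\alpha=\min\{\varepsilon,c\rho/\sqrt{\log(2n)}\}$ therefore gives (4.1) in every dimension.

The upper exponent can be removed at a polynomial cost in $d$. This admits jumps in the density and empty gaps of unknown, varying width.

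**Theorem 2.** *Assume A1–A3 with $\Theta=\infty$, together with the three additional conditions of Corollary 1. For $p\in(0,1)$, take $\delta=\rho/(2n)$ and $A=C_0d\log(2n)/p$, where $C_0$ is a large absolute constant. With probability at least $1-p$,*
$$\sum_{k=0}^{n-1}D(\hat f^{(k)})\le\frac C{\theta^2}\Big(\frac{d\log(2n)}p\Big)^{5/2}.$$

We next combine the two algorithms.

**Corollary 2.** *In the setting of Proposition 1, suppose that the valley is exact, $\Theta<\infty$, and the rays are $M$-Lipschitz. Put $A=4\Theta/\theta$ and $\alpha=\min(\rho/4,\varepsilon/M)$. Suppose that every unit vector $b$ with $D(b^Tx)\le\epsilon_0$ satisfies $\|b-b^*\|\le\alpha$.*

*Given $n_u\ge2n_l$ unlabeled instances, run Algorithm 2. Then run Algorithm 1 on the remaining $n=n_u-n_l$ instances, with $f_0(x)=\hat b^Tx/\|\hat b\|$, $\phi(x)=\alpha x$, $W$ the unit ball, and $\delta=\rho/(2n)$. The output satisfies*
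$$E\,e(\hat f)\le C\Big(\frac\Theta\theta\Big)^{3/2}\frac{d\log n_u}{\theta^2n_u}+2\exp(-c\rho^2\epsilon_0^8n_l).$$

For fixed $\rho$ and $\epsilon_0$, logarithmically many positives thus give the rate $d\log n_u/n_u$ in polynomial time. Up to the logarithm, this is the rate of a learner given $n_u$ noise-free labels (Haussler, Littlestone, and Warmuth, 1994).

### 4.2 Lower Bounds

A supervised learner could exploit the valley too. The next result shows that this does not improve the worst-case order.

**Theorem 3.** *Let $0<\theta\le1/2$, $0\le\tau\le1$, and $d\ge1$. There are $f_0,\phi,W$ and a family of distributions indexed by $w^*\in W$ that satisfy the conditions of Corollary 1 with $\Theta=\theta$, and for which*
$$P(Y=\operatorname{sign}f^*(X)\mid X)=(1+\tau)/2 .$$
*If $w^*$ is uniform on $W$, every classifier $\tilde f^{(k)}$ based on $k$ fully labeled observations satisfies*
$$E\,D(\tilde f^{(k)})\ge c\min\Big\{1,\frac d{(\theta^2+\tau^2)k}\Big\}.$$
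*Consequently,*
$$\sum_{k=0}^{n-1}E\,D(\tilde f^{(k)})\ge\frac{cd}{\theta^2+\tau^2}\log\Big(1+\frac{(\theta^2+\tau^2)n}d\Big).$$

For $\tau=1$ the labels are noise-free, and the lower bound has order $d\log n$ once $n\ge d^2$. For fixed $\theta$ and $\Theta$, Algorithm 1 is thus within a constant factor of the minimax cumulative error with complete data.

For $\tau=0$ the labels are uninformative, so the bound applies to every label-free method. If $\Theta/\theta$ is bounded and $n\ge(d/\theta^2)^2$, it matches (4.1). The minimax number of mistakes without labels is then of exact order
$$\theta^{-2}\,d\log n .$$
In this sense, an unlabeled instance is worth about $\theta^2$ noise-free labeled instances.

At $\theta=0$, consistency is impossible even with unlimited positives. Let $X$ be uniform on $[0,1]$ and $P(Y=1\mid x)=x/(2a)$, where $1/2\le a\le3/4$. The Bayes threshold is $a$, but neither $P_X$ nor $P_{X\mid Y=1}$ depends on $a$. This is the familiar nonidentifiability of the prior (Ward et al., 2009).

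### 4.3 A Theoretical Example

Consider the example in Section 6.2 of Liu et al. (2022). The coordinates of $X=(X^{(1)},X^{(2)})$ are independent with density $\frac12(1+\theta_1)|x|^{\theta_1}$ on $[-1,1]$, and
$$P(Y=1\mid x)=\tfrac12+\tfrac12\operatorname{sign}(x_1)|x_1|^{\theta_2}.$$
Horizontal segments give an exact valley with $\rho=1/2$, $\theta=\min(\theta_1,1)$, and $\Theta=\theta_1$.

Here $EX=0$, and $E(X\mid Y=1)$ is a positive multiple of $(1,0)$. Let $f_0$ be the signed distance to the line through the mean of $n_l$ unlabeled instances, with normal vector pointing toward the mean of the positives. By Hoeffding's inequality, its coefficients are within any fixed $\alpha$ of those of $f^*=x_1$, except with probability exponentially small in $n_l$. Corollary 1 then applies with $\phi(x)=\alpha(1,x_1,x_2)^T$ and a small constant $\alpha$.

Every candidate boundary has the form $x_1=a+bx_2$ with $|a|+|b|\le1$. For such a classifier,
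$$D=\tfrac12E|a+bX^{(2)}|^{1+\theta_1},\qquad e\le(|a|+|b|)^{\theta_2}D .$$
Equivalence of norms on $\mathbb R^2$ gives $|a|+|b|=O(D^{1/(1+\theta_1)})$. Hence, for all $\theta_1,\theta_2>0$,
$$e(\hat f)=O_p\Big\{\Big(\frac{\log n_u}{n_u}\Big)^{1+\theta_2/(1+\theta_1)}\Big\}$$
whenever $n_l\to\infty$ and $n_u\ge2n_l$.

## 5 Discussion

When the boundary lies in a valley, labels are needed only to select the valley and name its two sides. Unlabeled data then locate the boundary at the supervised rate.

The result has limits. It needs a warm start and bounds on the valley parameters. It concerns Algorithm 1, and does not establish a rate for the iteration of Liu et al. (2022). If the density stays positive at the boundary, as in the model of Frei et al. (2022), the core term in Theorem 1 does not vanish. The constants were chosen to simplify the proofs, and we have not studied numerical performance. Whether an efficient method can have nearly linear dependence on $d$ when $\Theta=\infty$ remains open.

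## Appendix

### A. Proofs

Fix a state $(w,H)$ with $w\in W$ and $H\succeq I_d$. Define
$$\Phi=\|w-w^*\|_H^2,\qquad \Psi=\Phi-A\log\det H .$$
Regard $z,s,\sigma,u$ as functions of the next instance $x$, and put
$$g=f_w-f^*,\qquad \ell=g/\sigma,\qquad I=\mathbf 1\{\operatorname{sign}f_w\ne\operatorname{sign}f^*\}.$$
Then $f^*/\sigma=u-\ell$. Primes denote derivatives in $u$. Let $B=(1-u^2)_+$ and $J=(uK)'=B(1-5u^2)$. Direct calculation gives
$$K=B^2,\quad |K'|\le4B,\quad |h|\le4B,\quad |L'|\le5AB,\quad B\le2K-J.\tag{A.1}$$
Finally, define
$$V=\beta\{h(u)(\ell^2-A)-\ell L'(u)\}+17\beta^2A^2K(u).$$
By (A.1) and $\beta A=\theta/300$,
$$|V|\le\theta(1+\ell^2)\mathbf 1\{|u|<1\}.\tag{A.2}$$

**Lemma 1.** *One iteration changes $\Psi$ by at most*
$$V+\theta\,\mathbf 1\{|f^*|\le2\sqrt A\,\delta\}+C(g/\delta)^2\mathbf 1\{|g|>\rho/2\}.$$

*Proof.* First consider operation (c). The projection does not increase $\Psi$, since $w^*\in W$. Afterward, $\|w-w^*\|\le2$. Raising an eigenvalue $\mu<1$ to $1$ therefore changes $\Psi$ by at most $4(1-\mu)+A\log\mu\le0$.

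In case (a), the change is $g^2/s^2-A\log2\le\ell^2-A\log2$. If $|g|\le\rho/2$, then $|\ell|\le1/2$, and the change is at most $-2\le V$. Otherwise $|g|>\delta$, and the last term of the claimed bound covers the difference by (A.2).

In case (b), let $\nu=s^2/\sigma^2\le1$. Since $|\beta\bar h|\le1/2$, we have $\tilde H\succeq H/2$. Expanding the square and using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\|\tilde w-w^*\|_{\tilde H}^2\le\Phi+\beta\bar h\ell^2-\beta\ell L'+\tfrac12\beta^2L'^2,$$
$$\log\det\tilde H-\log\det H=\log(1+\beta\bar h\nu)\ge\beta\bar h\nu-\beta^2h^2 .$$
By (A.1), the change is at most
$$\beta\{\bar h\cdot(\ell^2-A\nu)-\ell L'\}+17\beta^2A^2K.$$
This equals $V$ if $s\ge\delta$. If $s<\delta$, it is at most $V$ unless $h(u)>0$ and $\ell^2<A$. In that event it exceeds $V$ by at most $4\beta A\le\theta$, and $|f^*|=\delta|u-\ell|\le2\sqrt A\,\delta$. ∎

The next lemma is the main step. Put $c_1=\beta\theta\sqrt A/512$, a constant multiple of $\theta^2/\sqrt A$.

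**Lemma 2.** *Consider a ray on which $|g|\le\rho$, and let $\mathbb E$ denote expectation under its distribution. Suppose that either $A\ge4\Theta/\theta$, or $|\ell|\le A/4$ on the ray. Then $\mathbb E(V+c_1I)\le0$.*

*Proof.* Since $V$ is invariant under $(u,\ell)\mapsto(-u,-\ell)$, we may assume $f^*(x(t))=t$. Dots denote derivatives in $t$, which exist almost everywhere.

We may also assume that $q$ is positive, bounded, and locally Lipschitz. For finite $\Theta$ this follows from (2.1). For $\Theta=\infty$, approximate $q(t)/t^\theta$ in $L^1(t^\theta dt)$ by smooth, bounded, positive, nondecreasing functions, and use that $V+c_1I$ is bounded on the ray.

Let $\kappa=t\dot q/q\in[\theta,\Theta]$. For any Lipschitz $G$ with $G(2\rho)=0$, integrating the derivative of $tGq$ gives
$$\mathbb E(G+t\dot G+\kappa G)=0.\tag{A.3}$$
Put
$$v=t/\sigma=u-\ell,\qquad N=(A+\ell^2)^{1/2},\qquad S=\kappa A+\theta\ell^2\ge\theta N^2 .$$
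Either hypothesis implies
$$\kappa|\ell|\le S/4.\tag{A.4}$$
Under the first, $S\ge2\sqrt{\kappa A\theta}\,|\ell|\ge4\kappa|\ell|$. Under the second, (A.4) is immediate.

By A3 and $H\succeq I_d$, we have $|\dot g|\le2\varepsilon$ and $|\dot\sigma|\le\varepsilon$. Moreover,
$$\chi:=\sigma\dot u=1+\dot g-u\dot\sigma,\qquad \sigma\dot\ell=\dot g-\ell\dot\sigma,\qquad \sigma\dot v=1-v\dot\sigma .$$
The integrands in Steps 1 and 2 below vanish unless $|u|<1$. On that set,
$$|\chi-1|\le3\varepsilon,\qquad |\ell|\le1+v,\qquad 0\le v\le1+|\ell|\le2N.$$
At $t=2\rho$ we have $u\ge1$, so $K=0$ there.

*Step 1: the leading term.* Take $G=(A+\ell u)K(u)$. The functions $L$ and $h$ were chosen because of the identity
$$(u-\ell)G=(A-\ell^2)\,uK-\ell L .$$
Differentiating in $u$ with $\ell$ fixed, and using $h=-J-\theta K/2$, gives
$$h(u)(\ell^2-A)-\ell L'=G+v\,\partial_uG+\tfrac\theta2(A-\ell^2)K .$$
Let
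$$R=t\dot G-v\,\partial_uG=v\{(\chi-1)\partial_uG+(\dot g-\ell\dot\sigma)uK\}.$$
By (A.3), (A.4), and $\kappa\ge\theta$,
$$\begin{aligned}\mathbb E\{h(u)(\ell^2-A)-\ell L'\}&=-\mathbb E\big[K\{\kappa A+\kappa\ell u+\tfrac\theta2(\ell^2-A)\}\big]-\mathbb ER\\&\le-\tfrac14\mathbb E(KS)+\mathbb E|R|.\end{aligned}\tag{A.5}$$

*Step 2: the remainder.* By (A.1),
$$|\partial_uG|\le|\ell|K+(A+|\ell|)|K'|\le6(A+v)B.$$
Also, $|\dot g-\ell\dot\sigma|\le\varepsilon(A+v)$. Hence $|R|\le19\varepsilon\,v(A+v)B$.

To replace $B$ by $K$, apply (A.3) to $G_1=(A+v)uK$, for which
$$t\dot G_1=v\chi(A+v)J+v(1-v\dot\sigma)uK.$$
Using $B\le2K-J$ and $1/2\le\chi\le3/2$,
$$\begin{aligned}\tfrac12\mathbb E\{v(A+v)B\}&\le\mathbb E\{v\chi(A+v)(2K-J)\}\\
&=\mathbb E\big[2v\chi(A+v)K+\{v(1-v\dot\sigma)+(1+\kappa)(A+v)\}uK\big]\\
&\le\mathbb E\{(A+v)(1+4v+\kappa)K\}.\end{aligned}$$
Now $A+v\le2\sqrt AN$ and $1+4v\le9N$. By (A.4), $\kappa(A+v)\le2S$. Thus
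$$(A+v)(1+4v+\kappa)\le19\sqrt A\,S/\theta,$$
and so
$$\mathbb E|R|\le722\,\varepsilon\sqrt A\,\theta^{-1}\mathbb E(KS)\le\tfrac18\mathbb E(KS).$$
Since $17\beta^2A^2\le\beta\theta A/16\le\beta S/16$, inequality (A.5) yields
$$\mathbb EV\le-\frac\beta{16}\mathbb E(KS)\le-\frac{\beta\theta}{16}\mathbb E(KN^2)\le-\frac{\beta\theta\sqrt A}{32}\mathbb E(vK).\tag{A.6}$$

*Step 3: the mistakes.* The function $f_w=t+g$ is strictly increasing along the ray. If $\mathbb EI>0$, the mistakes therefore form an interval with endpoints $0$ and $t_0$, where $t_0+g(t_0)=0$ and $t_0\le\rho$. Since $q$ is nondecreasing, $\mathbb EI\le t_0q(t_0)$.

Let $\sigma_0=\sigma(t_0)$. On $[t_0,t_0+\sigma_0/4]\subset(0,2\rho]$, we have $0\le u\le1/2$, $K\ge1/2$, $v\ge t_0/(2\sigma_0)$, and $q\ge q(t_0)$. Hence
$$\mathbb E(vK)\ge t_0q(t_0)/16\ge\mathbb EI/16.$$
Together with (A.6), this proves the lemma. ∎

**Lemma 3.** *Suppose that $A\ge4\Theta/\theta$ or $\Phi\le A^2/16$. Given the current state, the change $\Delta\Psi$ in one iteration satisfies*
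$$E\Delta\Psi\le-c_1D(f_w)+C\theta P(|f^*|\le2\sqrt A\,\delta)+C\xi .$$

*Proof.* Let $U=V+c_1I$. By (A.2) and $c_1\le\theta$:

- $|U|\le6\theta$ on the core $\{|f^*|\le\delta\}$, because $|u|<1$ implies $|\ell|\le2$ there;
- $|U|\le3(g/\delta)^2$ where $|g|>\rho/2$;
- $U=0$ where $|f^*|>2\rho$ and $|g|\le\rho/2$.

Call a ray *good* if $|g|\le\rho/2$ somewhere on it. Then $|g|\le\rho/2+4\varepsilon\rho\le\rho$ on the whole ray. On a good ray, $|\ell|\le1$ where $s>\rho$, and $|\ell|\le\sqrt\Phi$ elsewhere by the Cauchy–Schwarz inequality. Thus Lemma 2 applies under either hypothesis.

Let $\mathcal S=\{\delta<|f^*|\le2\rho\}$. By Lemma 2, the good rays contribute at most $6\theta\,Q(|f^*|\le\delta)$ to $\int_{\mathcal S}U\,dQ$. Since each $q$ is nondecreasing,
$$Q(|f^*|\le\delta)\le Q(\delta<|f^*|\le2\delta)=P(\delta<|f^*|\le2\delta).$$
On the other rays, $|g|>\rho/2$ throughout. Since $Q=P_X$ on $\mathcal S$, their contribution and that of $\{|f^*|>2\rho\}$ total at most $3\xi$. Adding the integral over the core gives
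$$EU(X)\le6\theta P(|f^*|\le2\delta)+3\xi.$$
Lemma 1 completes the proof. ∎

**Proof of Theorem 1:** A nonnegative rank-one update raises the trace of $H$ by at most $\|z\|^2/\delta^2$, and requires no eigenvalue correction. After a negative update and its correction, each ordered eigenvalue is at most its previous value. Hence, by the arithmetic–geometric mean inequality and Jensen's inequality,
$$E\max_{k\le n}\log\det H_k\le E\Big\{d\log\Big(1+\sum_{k\le n}\frac{\|\phi(X_k)\|^2}{d\delta^2}\Big)\Big\}\le d\Lambda_n .$$
Also, $\Psi_0\le1$, and $\Phi_k\le4\operatorname{tr}H_k$ is integrable.

Let $T\le n$ be a stopping time such that the hypothesis of Lemma 3 holds at all $k<T$. Summing that lemma gives
$$E\Phi_T+c_1E\sum_{k<T}D(\hat f^{(k)})\le1+Ad\Lambda_n+Cn\{\theta P(|f^*|\le2\sqrt A\,\delta)+\xi\}.\tag{A.7}$$
Take $T=n$, use $\Phi_T\ge0$, and divide by $c_1$. ∎

**Proof of Corollary 1:** Here $\xi=0$ and $\Lambda_n\le\log(2+4n^3)$. By (2.2), $nP(|f^*|\le2\sqrt A\,\delta)\le\sqrt A/2$. Apply Theorem 1. ∎

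**Proof of Theorem 2:** Let $T$ be the first $k$ with $\Phi_k>A^2/16$, truncated at $n$. As in the preceding proof, the right side of (A.7) is at most $C_1Ad\log(2n)$ for an absolute constant $C_1$. Markov's inequality gives
$$P(T<n)\le16C_1d\log(2n)/A\le p/2$$
when $C_0$ is large. By Markov's inequality again, with probability at least $1-p/2$,
$$\sum_{k<T}D(\hat f^{(k)})\le\frac{2C_1Ad\log(2n)}{c_1p}\le\frac{CA^{5/2}}{\theta^2}.$$
Intersecting the two events proves the claim. ∎

**Proof of Proposition 1:** Let $R(b)=E\lambda(Yb^TX/\gamma)$, and take a grid point $p$ within $\gamma\epsilon_1$ of $\pi$. Since $\lambda(z)-\lambda(-z)=-z$, we have $|E\hat R_p(b)-R(b)|\le\epsilon_1$ on the unit ball.

We use the standard Rademacher bound (Bartlett and Mendelson, 2002). For a $\gamma^{-1}$-Lipschitz function of $b^TX$ with $\|X\|\le1$, an average of $m$ independent terms is within $C\gamma^{-1}\{\log(2/\zeta)/m\}^{1/2}$ of its mean, uniformly over $\|b\|\le1$, with probability at least $1-\zeta$. For the tuning sample, we use Hoeffding's inequality and a union bound over the grid. Thus, if $n_l\ge C\rho^{-2}\epsilon_1^{-4}\log(2/\zeta)$, the following both hold with probability at least $1-\zeta$:

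- $\sup_{\|b\|\le1}|\hat R_p(b)-R(b)|\le2\epsilon_1$;
- (3.1) is estimated within $\epsilon_1$ for every candidate.

Work on this event. By (2.2),
$$R(b^*)\le GE(f^*)/\gamma+\tfrac12P(|f^*|\le\gamma)\le5\epsilon_1/4.$$
The candidate for $p$ therefore has $GE\le2\{R(b^*)+4\epsilon_1\}\le11\epsilon_1$.

Let $r$ be the sum of the two class-conditional error rates of a classifier. Then $\epsilon_0r\le GE\le r$, and (3.1) equals $\pi+(1-\pi)r$. The selected candidate thus has
$$GE\le r\le13\epsilon_1/\epsilon_0<\epsilon_0.$$
It cannot be a constant classifier, so $\hat b\ne0$. Finally, $D\le GE+GE(f^*)\le14\epsilon_1/\epsilon_0=\epsilon_0$. ∎

**Proof of Corollary 2:** On the event in Proposition 1, $w^*=(b^*-\hat b/\|\hat b\|)/\alpha$ lies in $W$. The choice of $\alpha$ gives A3 and $|f_w-f^*|\le2\alpha\le\rho/2$. Apply Corollary 1 conditionally on $\hat b$. Off this event, bound the regret by one. ∎

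**Proof of Theorem 3:** Let $x=(x_0,j)\in[-3,3]\times\{1,\dots,d\}$, and let $\mathbf e_j$ be the $j$th coordinate vector. Take
$$\rho=1,\qquad f_0(x)=x_0,\qquad \phi(x)=-\sqrt d\,\mathbf e_j/4,\qquad W=[-d^{-1/2},d^{-1/2}]^d .$$
Then $f^*(x)=x_0-a_j$, where $a=\sqrt d\,w^*/4$ is uniform on $[-1/4,1/4]^d$.

Let $j$ be uniform. Given $j$, let $x_0$ have density $\min(|x_0-a_j|,2)^\theta/Z$. The constant $Z\in[2,9]$ does not depend on $a$. The valley is exact and $\phi$ is constant on its rays, so the conditions of Corollary 1 hold.

Let $a'=a+\Delta\mathbf e_j$, where $a_j\le0$ and $0<\Delta\le1/4$. We bound the squared Hellinger distance $\mathsf H^2=\int(\sqrt{p_a}-\sqrt{p_{a'}})^2$ for one labeled observation. For the marginals of $X$, it is at most
$$\frac{\Delta^{1+\theta}}d\int_{\mathbb R}\big(|t|^{\theta/2}-|t-1|^{\theta/2}\big)^2dt\le\frac{\theta^2\Delta^{1+\theta}}{4d}\int_{\mathbb R}(1+|t|)^{1/2}\log^2\frac{|t|}{|t-1|}\,dt,$$
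and the last integral is finite. The conditional laws of $Y$ differ only on a set of probability at most $\Delta^{1+\theta}/d$. There their squared Hellinger distance is $2(1-\sqrt{1-\tau^2})\le2\tau^2$. By the triangle inequality,
$$\mathsf H^2\le C(\theta^2+\tau^2)\Delta^{1+\theta}/d .$$
Choose $\Delta^{1+\theta}=c\min\{1,d/((\theta^2+\tau^2)k)\}$ with $c$ small. The two samples of size $k$ are then within total variation distance $(k\mathsf H^2)^{1/2}\le1/2$.

Let $D_{a,j}$ be the disagreement under $a$, conditional on $j$. The two target rules differ on $(a_j,a_j+\Delta)$, so every classifier satisfies
$$D_{a,j}+D_{a',j}\ge Z^{-1}\int_0^\Delta\min(t,\Delta-t)^\theta\,dt\ge c\Delta^{1+\theta}.$$
Hence $E_aD_{a,j}+E_{a'}D_{a',j}\ge c\Delta^{1+\theta}/2$. Integrate over the half-cube $\{a_j\le0\}$, whose translate by $\Delta\mathbf e_j$ lies in the cube, and average over $j$. This proves the first bound.

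The prior does not depend on $k$, so the second bound follows from $\sum_{k=0}^{n-1}\min(1,m/k)\ge m\log(1+n/m)$ with $m=d/(\theta^2+\tau^2)$. ∎
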